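\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\cX{\mathcal{X}}
\def\cG{\mathcal{G}}
\def\one{\mathbf{1}}
\def\VCR{\mathcal{V}_{\mathrm{CR}}}
\def\dmin{d_{\min}}
\def\vT{\widehat v_{\mathrm{TMIS}}}
\def\vR{\widehat v_{\mathrm{RMIS}}}

\title{\textbf{Off-Policy Evaluation for Finite-State Reinforcement Learning at Every Sample Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
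We study how well the value of a target policy can be estimated from $n$ episodes of a logging policy, in a Markov decision process with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. \citet{yw} proved that the tabular marginalized importance sampling estimator approaches the Cram\'er--Rao bound once every state-action pair is well visited and $n$ is at least linear in $H$. We remove both conditions. For every $n$, its root mean square error is within $17\tau H^2SA/n$ of the Cram\'er--Rao value, where $\tau$ is the product of the bounds on the state and action importance ratios. When all pairs are well visited, the required sample size is only logarithmic in $H$, and the additive remainder of the mean square error (MSE) improves from order $H^3/n^2$ to $H^2/n^2$. For a known logging policy and an arbitrary action space we obtain MSE $O(\tau H^2/n)$, which disproves the conjecture of \citet{xie} that $H^3/n$ is necessary. Finally, for $\tau$ above a constant and horizons between logarithmic and polynomial in $S$, we show that the minimax MSE in this setting is of order $H^2\min\{1,\ \tau/n+(\tau HS/(n\log S))^2\}$ for all $n$.
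\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Off-policy evaluation} (OPE) asks how well a policy would perform, given only data generated by another policy. For finite Markov decision processes (MDPs) the answer is well understood as the number of episodes tends to infinity. Much less is known when the horizon is comparable to the number of episodes, when some states are seen rarely, or when there are so many actions that none is seen twice. This paper treats these three situations.

\noindent\textbf{Problem setup.} An episode starts at $s_1\sim d_1$ in a state space of size $S$. At each time $t=1,\dots,H$ a policy draws an action $a_t$ given $s_t$. The pair $(r_t,s_{t+1})$ is then drawn from an unknown distribution that depends on $(t,s_t,a_t)$. We observe $n$ independent episodes of a logging policy $\mu$ and wish to estimate
\[
v^\pi=\E_\pi\Big[\sum_{t=1}^H r_t\Big]
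\]
for a known target policy $\pi$. Both policies may depend on $t$. We write $\tau_s$ and $\tau_a$ for bounds on the state and action importance ratios, and $\tau=\tau_s\tau_a$. In this introduction rewards lie in $[0,1]$.

\noindent\textbf{Existing methods.} Importance sampling over whole trajectories can have variance exponential in $H$. Marginalized importance sampling (MIS) avoids this by reweighting state distributions \citep{liu}. The State-MIS estimator of \citet{xie} allows any action space and has MSE $O(\tau H^3/n)$. The Cram\'er--Rao bound $\VCR/n$ of \citet{jl} is only $O(\tau H^2/n)$.

For finitely many actions, \citet[Theorem 3.1]{yw} closed this gap with the Tabular-MIS (TMIS) estimator. Let $d_m$ and $\dmin$ be the smallest state and state-action probabilities under $\mu$. They showed that if
\begin{equation}\label{eq:ywcond}
n>\max\Big\{\frac{16\log n}{\dmin},\ \frac{4H\tau}{\min_{t,s}\max\{d^\pi_t(s),d^\mu_t(s)\}}\Big\},
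\end{equation}
then\footnote{Their display has $d_m$ under the square root. We quote the version with $\dmin$, which is what their proof gives.}
\begin{equation}\label{eq:yw}
\E[(\vT-v^\pi)^2]\le\frac{\VCR}{n}\Big(1+\sqrt{\frac{16\log n}{n\dmin}}\Big)+O\Big(\frac{\tau_a^2\tau_sH^3}{n^2d_m}\Big).
\end{equation}
For infinitely many actions, \citet{xie} conjectured that no estimator improves on $H^3/n$. \citet{yw} left this open, and the survey of \citet[Section 3.3]{survey} restates the conjecture.

\noindent\textbf{Our goal.} We want a bound that keeps the exact leading term of \eqref{eq:yw} and needs no condition like \eqref{eq:ywcond}. We also want to know which part of the remaining error is unavoidable.

\subsection{Summary of results}

\begin{enumerate}
\item \emph{Efficiency at every sample size.} Theorem~\ref{thm:main} bounds the error of the unmodified TMIS estimator for all $n\ge1$, without a lower bound on visitation probabilities. Corollary~\ref{cor:explored} specializes it to the setting of \eqref{eq:yw}. There the second condition in \eqref{eq:ywcond} disappears, the relative error becomes $O(1/(n\dmin))$, and $H^3$ becomes $H^2$.
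\item \emph{The $H^3$ conjecture is false.} For any action space, an estimator that uses the same information as State-MIS has MSE $O(\tau H^2/n)$ once $n\ge16\tau_a\log(HS)/d_m$ (Theorem~\ref{thm:rej}).
\item \emph{The finite-sample minimax rate.} With $\mu$ known and no assumption on $d_m$, the minimax MSE is of order
\[
H^2\min\Big\{1,\ \frac{\tau}{n}+\Big(\frac{\tau HS}{n\log S}\Big)^2\Big\}
\]
for all $n$, provided $\tau_s\ge4$, $\tau_a\ge2$ and $\log(S\tau_s)\lesssim H\le S^{O(1)}$ (Theorem~\ref{thm:minimax}). For longer horizons our lower bound has $\log(HS)$ in place of $\log S$.
\end{enumerate}

\noindent\textbf{Key proof ingredients.} Following \citet{xie} and \citet{yw}, we compare TMIS with an unbiased fictitious estimator. Ours caps the weight of each logged transition. We show that it concentrates at least as well as an average of about $n/(4\tau)$ on-policy episodes, whatever the horizon. The minimax upper bound uses a random walk through the logged episodes, and the lower bound hides the value in the parity of rarely observed transitions.

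\subsection{Other related work}

\noindent\textbf{Analyses of the plug-in estimator.} TMIS is the value of $\pi$ in the empirical MDP. \citet[Lemma 3.4]{ybw} bound its error with high probability by $\widetilde O(H/\sqrt{n\dmin}+H^2\sqrt{SA}/(n\dmin))$. \citet{ren} remove the polynomial lower-order term for time-homogeneous MDPs. Both need $n\gtrsim1/\dmin$, and neither recovers the constant $\VCR$. \citet{duan} give distribution-dependent bounds with linear features, after a burn-in polynomial in $H$. \citet{ku} prove asymptotic efficiency of doubly robust estimators, and \citet{boot} prove asymptotic validity of a bootstrap for the plug-in estimator.

\noindent\textbf{Finite-sample minimax theory.} For bandits, see \citet{lms}, \citet{wad} and \citet{ma}. Terms of the form $(\text{alphabet size}/(n\log n))^2$ are familiar from entropy estimation \citep{jiao,wu} and from lower bounds for treatment effects with discrete covariates \citep{zeng}. We borrow from that literature the separate treatment of frequent and rare symbols, but we do not use polynomial approximation. \citet{raj} showed how unseen states compound over the horizon in imitation learning. Actions that erase information from a trajectory appear in the lower bounds of \citet{jia}.

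\noindent\textbf{Other borrowed ideas.} Rejection sampling of logged data goes back at least to \citet{li11}, and \citet{mandel} use it state by state in MDPs. Truncation of importance weights is classical \citep{ionides}. \citet{font} stitch logged transitions into new trajectories. Our second-moment calculation for stitched trajectories is modeled on the coalescence arguments for particle filters in \citet{cerou}.

\section{Method}

\subsection{Problem description}

Let $d^\pi_t(s)$ and $d^\mu_t(s)$ be the state distributions at time $t$. Let $\rho_t(s,a)$ be the density of $\pi_t(\cdot|s)$ with respect to $\mu_t(\cdot|s)$.

\begin{assumption}[Bounded rewards]\label{as:r}
Rewards lie in $[0,R_{\max}]$. We put $B=HR_{\max}$.
\end{assumption}

\begin{assumption}[Bounded weights]\label{as:w}
The density $\rho_t$ exists. For all $t,s,a$ we have $\rho_t(s,a)\le\tau_a$ and $d^\pi_t(s)\le\tau_sd^\mu_t(s)$.
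\end{assumption}

These are our only standing assumptions. We write $\|Z\|_2=(\E Z^2)^{1/2}$, and $\lesssim$ hides absolute constants.

When the number of actions $A$ is finite, we call a triple $x=(t,s,a)$ a \emph{cell}. Let $d^\pi(x)$ and $d^\mu(x)$ be its visitation probabilities, let $\pi(x)=\pi_t(a|s)$, and let $P_x$ be the law of $(r_t,s_{t+1})$ given $x$. Let $V_t$ and $Q$ be the value functions of $\pi$, with $V_{H+1}=0$. Define
\[
\cX=\{x:d^\pi(x)>0\},\qquad w(x)=\frac{d^\pi(x)}{d^\mu(x)},\qquad \sigma^2(x)=\Var[r_t+V_{t+1}(s_{t+1})\mid x],
\]
with $w=0$ outside $\cX$, and
\[
C=\max_{x\in\cX}w(x),\qquad \dmin=\min_{x\in\cX}d^\mu(x),\qquad d_m=\min\{d^\mu_t(s):d^\pi_t(s)>0\}.
\]
Then $1\le C\le\min\{\tau,1/\dmin\}$ and $|\cX|\le HSA$.

We treat the draw of $s_1$ as a transition with zero reward out of a dummy cell $x_0$ at time $0$, which every episode visits. Thus $w(x_0)=1$ and $Q(x_0)=v^\pi$. We do not count $x_0$ in $\cX$. If episode $i$ visits the cells $x^{(i)}_t$, its efficient influence function is
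\[
\varphi^{(i)}=\sum_{t=0}^Hw(x_t^{(i)})\,\varepsilon_t^{(i)},\qquad \varepsilon_t^{(i)}=r^{(i)}_t+V_{t+1}(s^{(i)}_{t+1})-Q(x^{(i)}_t).
\]
It has mean zero, and its variance is the Cram\'er--Rao constant
\[
\VCR=\sum_{x\in\cX\cup\{x_0\}}d^\pi(x)w(x)\sigma^2(x).
\]

\subsection{Three MIS estimators}\label{sec:est}

\paragraph{Construction of Tabular-MIS.} We recall the estimator of \citet{yw} in backward form. Let $I(x)$ be the set of episodes that visit $x$, and let $N(x)=|I(x)|$. Starting from $\widehat V_{H+1}=0$, set
\[
\widehat Q(x)=\frac1{N(x)}\sum_{i\in I(x)}\big(r_t^{(i)}+\widehat V_{t+1}(s_{t+1}^{(i)})\big),\qquad \widehat V_t(s)=\sum_a\pi_t(a|s)\widehat Q(t,s,a),
\]
with $\widehat Q(x)=0$ when $N(x)=0$. Then $\vT=\widehat Q(x_0)$. This estimator does not use $\mu$.

\paragraph{Construction of Rejection-MIS.} Now let the action space be arbitrary and let $\mu$ be known. Accept each logged transition independently with probability $\rho_t(s_t,a_t)/\tau_a$. Let $\widehat V_t(s)$ be the average of $r_t+\widehat V_{t+1}(s_{t+1})$ over the accepted transitions out of $(t,s)$, or zero if there are none. Then $\vR=\frac1n\sum_i\widehat V_1(s_1^{(i)})$. A rejection discards one transition, and the rest of that episode is still used.

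\paragraph{Construction of Hybrid-MIS.} Let $\mu$ be known and $S\ge2$. Put $\ell=\lceil17\log S\rceil$ and $b=\frac12\log S$. One copy of the estimator uses three equal folds of episodes.
\begin{enumerate}
\item Call $(t,s)$ \emph{light} if the first fold has fewer than $\ell$ accepted transitions out of it. For a trajectory, let $G$ be the reward collected from its first visit to a light pair onwards, with $G=0$ if there is no such visit. Put $v_{\mathrm L}=\E_\pi G$ and $v_{\mathrm H}=v^\pi-v_{\mathrm L}$.
\item Compute $\widehat v_{\mathrm H}$ by running Rejection-MIS on the second fold, forcing $\widehat V_t(s)=0$ at light pairs.
\item Let $m_t(s)$ be the number of episodes of the third fold that are in state $s$ at time $t$. A \emph{walker} starts at the initial state $z_1$ of a uniformly random episode. At time $t$ it picks uniformly one of the $m_t(z_t)$ episodes in its current state $z_t$, and copies that episode's action, reward and next state. Let $\rho_{1:H}$ be the product of the action ratios along its path, and set
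\[
\widehat v_{\mathrm L}=\E\big[\rho_{1:H}\,G\,\one\{Y\le b\}\ \big|\ \text{data}\big],\qquad Y=\sum_{t=1}^H\frac{\tau_a}{m_t(z_t)}.
\]
\end{enumerate}
Hybrid-MIS is the median of five independent copies of $\widehat v_{\mathrm H}+\widehat v_{\mathrm L}$, projected onto $[0,B]$. Step 3 is a form of State-MIS that drops the paths passing through too many poorly visited states.\footnote{If each summand of $Y$ is rounded up to a multiple of $1/H$ and $b$ is raised by one, dynamic programming computes $\widehat v_{\mathrm L}$ in polynomial time. Only constants change in the proof.}

\section{Main Results}

The error of TMIS beyond $\VCR/n$ is governed by two quantities:
\[
U=\sum_{x\in\cX}w(x)\big(w(x)+C\pi(x)\big)\sigma^2(x),\qquad K_n=\sum_{x\in\cX}e^{-nd^\mu(x)/16}.
\]
The first is a second-order variance. The second is a soft count of the cells that $n$ episodes fail to cover.

\begin{theorem}\label{thm:main}
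Let $A<\infty$, and let Assumptions~\ref{as:r} and~\ref{as:w} hold. For every $n\ge1$,
\begin{align}
\|\vT-v^\pi\|_2&\le\sqrt{\frac{\VCR}{n}+\frac{10U}{n^2}}+\frac{14BCK_n}{n},\label{eq:main1}\\
\Big\|\vT-v^\pi-\frac1n\sum_{i=1}^n\varphi^{(i)}\Big\|_2&\le\frac{\sqrt{10U}+14BCK_n}{n}.\label{eq:main2}
\end{align}
In particular,
\begin{equation}\label{eq:main3}
\bigg|\,\|\vT-v^\pi\|_2-\sqrt{\frac{\VCR}{n}}\,\bigg|\le\frac{17BC|\cX|}{n}\le\frac{17\,\tau H^2SA\,R_{\max}}{n}.
\end{equation}
\end{theorem}

All proofs are in the appendix. Inequality \eqref{eq:main3} is two-sided, and it is informative however small $\dmin$ is. If every cell is well visited, then $K_n$ is negligible and we get the following sharper form of \eqref{eq:yw}.

\begin{corollary}\label{cor:explored}
If $n\ge16\log(nHSA)/\dmin$, then
\[
\E[(\vT-v^\pi)^2]\le\frac{\VCR}{n}\Big(1+\frac{21}{n\dmin}\Big)+\Big(5+\frac{392}{n}\Big)\frac{\tau_a^2\tau_sH^2R_{\max}^2}{n^2d_m}.
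\]
\end{corollary}

\begin{remark}[Long horizons]
Once rewards are rescaled so that $B=1$, the horizon enters Corollary~\ref{cor:explored} only through the logarithm. The corollary therefore allows $H$ to be exponentially large in $n\dmin$, whereas \eqref{eq:ywcond} forces $H<n$.
\end{remark}

\subsection{Building blocks of the analysis}

\noindent\textbf{A capped fictitious estimator.} TMIS divides the estimated mass of a cell equally among the transitions logged there. In our fictitious estimator $\widetilde v$, no transition receives more than $u=4C/n$. Any excess mass moves according to the true kernel. The result is unbiased, and it equals TMIS when there is no excess.

\noindent\textbf{Comparison with on-policy episodes.} Lemma~\ref{lem:dom} shows that the cap implies
\[
\E\,e^{\theta\widetilde v}\le\Big(\E_\pi\,e^{\theta u\sum_tr_t}\Big)^{1/u}\qquad\text{for all }\theta\in\mathbb R.
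\]
When $1/u$ is an integer, the right side is the moment generating function of the average of $1/u$ on-policy returns. The same inequality holds for the estimated mass of each cell. It replaces the error propagation bound of \citet{xie} and \citet{yw}, which grows linearly in time. It also shows that the excess mass is small, although the estimated mass of a cell and its visit count are dependent.

\subsection{A high-probability bound without data splitting}

\begin{theorem}\label{thm:hp}
If $\delta\in(0,1)$ and $n\ge8\log(2HSA/\delta)/\dmin$, then with probability at least $1-\delta$,
\[
|\vT-v^\pi|\le HR_{\max}\sqrt{\frac{2C\log(4/\delta)}{n}}.
\]
\end{theorem}

Compared with \citet[Lemma 3.4]{ybw}, this has $C\le1/\dmin$ in place of $1/\dmin$ and no lower-order term.

\subsection{Arbitrary action spaces}

\begin{theorem}\label{thm:rej}
Let the action space be arbitrary, and let Assumptions~\ref{as:r} and~\ref{as:w} hold. For every $n\ge1$,
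\[
\|\vR-v^\pi\|_2\le\frac B2\sqrt{\frac\tau n}+\frac{17B\tau HS}{n}.
\]
If $n\ge16\tau_a\log(HS)/d_m$, then also $\E[(\vR-v^\pi)^2]\le91\,\tau_s\tau_aH^2R_{\max}^2/n$.
\end{theorem}

\begin{remark}[$H^3$ versus $H^2$]
Theorem~\ref{thm:rej} disproves the conjecture of \citet{xie}. The reason is elementary: rejection sampling turns the problem into one with two actions and the same ratio bounds. Theorem~\ref{thm:main} is needed to make the $H^2$ rate hold after a number of episodes that is only logarithmic in $H$. We do not claim that the constant $\VCR$ is attained, so there is no conflict with the lower bound of \citet{wad}.
\end{remark}

\subsection{The minimax rate}

Fix an action space with at least two elements. Let $\mathcal R_n$ be the minimax MSE over all triples $(\text{MDP},\mu,\pi)$ with $S$ states and horizon $H$ that satisfy Assumptions~\ref{as:r} and~\ref{as:w}. The estimator is given $\mu$ and $\pi$.

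\begin{theorem}\label{thm:minimax}
For all $n,H\ge1$ and $S\ge2$, Hybrid-MIS shows that
\begin{equation}\label{eq:ub}
\mathcal R_n\lesssim B^2\min\Big\{1,\ \frac\tau n+\Big(\frac{\tau HS}{n\log S}\Big)^2\Big\}.
\end{equation}
There is an absolute constant $c_0$ such that, if $S\ge5$, $\tau_s\ge4$, $\tau_a\ge2$ and $H\ge c_0\log(S\tau_s)$, then for all $n\ge1$,
\begin{equation}\label{eq:lb}
\mathcal R_n\gtrsim B^2\min\Big\{1,\ \frac\tau n+\Big(\frac{\tau HS}{n\log(HS)}\Big)^2\Big\}.
\end{equation}
If also $H\le S^p$, the two bounds agree up to a factor that depends only on $p$.
\end{theorem}

\subsection{Some interpretations}

\noindent\textbf{Sample complexity.} In the range where the bounds match, root MSE $\epsilon B$ for small $\epsilon$ takes
\[
n\asymp\frac{\tau}{\epsilon^2}+\frac{\tau HS}{\epsilon\log S}
\]
episodes. So bounded ratios alone require a number of episodes nearly linear in $H$. A lower bound on $d_m$ reduces this to $\log H$.

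\noindent\textbf{The remainder in Theorem~\ref{thm:main}.} The instances behind \eqref{eq:lb} use two actions, and they satisfy $C|\cX|\le\tau HS$ and $\VCR\le\tau B^2/4$. Taking $n\asymp\tau HS$ shows that no estimator can reduce the remainder in \eqref{eq:main3} uniformly by more than a factor of order $\log(HS)$. This remains so if the estimator knows $\mu$ and is allowed a larger constant in front of $\sqrt{\VCR/n}$.

\section{Discussion}

\noindent\textbf{Very long and very short horizons.} For $H$ superpolynomial in $S$, the second terms of \eqref{eq:ub} and \eqref{eq:lb} differ by the factor $(\log(HS)/\log S)^2$, and we do not close this gap. For $H\ll\log(S\tau_s)$ our lower bound does not apply, and trajectory importance sampling can beat \eqref{eq:ub}.

\noindent\textbf{Unknown logging policies.} Theorem~\ref{thm:main} does not use $\mu$, but the remainder in \eqref{eq:main3} grows with $A$. Theorem~\ref{thm:rej} removes this factor when $\mu$ is known. We have not determined the optimal dependence on $A$ when $\mu$ is unknown.

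\section{Conclusion}

The root MSE of Tabular-MIS is within an explicit $O(1/n)$ term of the Cram\'er--Rao value at every sample size. With a known logging policy, large action spaces cost no extra factor of $H$. Rarely visited states do have a cost, and we have determined it up to constants for polynomial horizons.

\clearpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Concentration inequalities and technical lemmas}

The facts in this section are standard.

\begin{lemma}\label{lem:bin}
Let $N\sim\mathrm{Bin}(n,p)$ with $p>0$, and let $\lambda=np$. For $z>0$,
\[
\E z^N\le e^{(z-1)\lambda},\qquad \E\frac1{N+1}\le\frac1{(n+1)p},\qquad \E[N\one\{N<\lambda/2\}]\le6.5\,e^{-\lambda/8}.
\]
\end{lemma}
\begin{proof}
We have $\E z^N=(1+(z-1)p)^n$, which gives the first bound. Integrating this identity over $z\in[0,1]$ gives the second. Markov's inequality with $z=1/2$ gives $\P(N<\lambda/2)\le(2/e)^{\lambda/2}\le e^{-0.1534\lambda}$. The third bound follows because $(\lambda/2)e^{-0.0284\lambda}\le6.5$.
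\end{proof}

\begin{lemma}[cf.\ {\citealp[Lemma 3.4]{yw}}]\label{lem:ltv}
$\sum_{x\in\cX\cup\{x_0\}}d^\pi(x)\sigma^2(x)\le B^2/4$.
\end{lemma}
\begin{proof}
Reveal an episode of $\pi$ in the order $s_1,a_1,(r_1,s_2),a_2,\dots$. The variables $\varepsilon_0,\dots,\varepsilon_H$ are among the increments of the Doob martingale of the return. So the sum is at most the variance of the return, which lies in $[0,B]$.
\end{proof}

\begin{lemma}[Le Cam]\label{lem:lecam}
Suppose $v^\pi\le c$ on the support of one prior and $v^\pi\ge c+\Delta$ on the support of another. If the two laws of the data are within $1/2$ in total variation, then every estimator has worst-case MSE at least $\Delta^2/16$.
\end{lemma}
\begin{proof}
Thresholding the estimator at $c+\Delta/2$ gives a test, whose two error probabilities sum to at least $1/2$. Under one of the priors, the estimation error is therefore at least $\Delta/2$ with probability at least $1/4$.
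\end{proof}

\begin{lemma}\label{lem:median}
If $\E|Z|\le\epsilon$, then the median of five independent copies of $Z$ has second moment at most $21\epsilon^2$.
\end{lemma}
\begin{proof}
The median exceeds $y$ in absolute value only if three of the copies do. This has probability at most $10(\epsilon/y)^3$. Now integrate $2y\min\{1,10(\epsilon/y)^3\}$, splitting the integral at $y=\epsilon$.
\end{proof}

\section{Proof of the main theorem}

For use in Appendix~\ref{app:ub}, Sections~\ref{app:fict} and~\ref{app:dom} allow two generalizations. First, $C$ may be any number with $C\ge\max\{1,\max_xw(x)\}$. Second, the target policy may \emph{stop}: we allow $\sum_a\pi_t(a|s)\le1$, and with the remaining probability the episode ends and collects nothing more. Throughout we write
\[
u=\frac{4C}{n},\qquad\lambda(x)=nd^\mu(x),\qquad\alpha(x)=\frac{w(x)}n.
\]
Then $d^\pi(x)=\alpha(x)\lambda(x)$, $\alpha(x)\le u/4$ and $N(x)\sim\mathrm{Bin}(n,d^\mu(x))$.

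\subsection{The capped fictitious estimator}\label{app:fict}

Start from $\widetilde d(x_0)=1$. For each cell $x$ at time $t$, define
\[
\beta(x)=\min\Big\{\frac{\widetilde d(x)}{N(x)},\,u\Big\},\qquad k(x)=\big(\widetilde d(x)-uN(x)\big)_+,
\]
with $\beta(x)=0$ if $N(x)=0$. Then $N(x)\beta(x)+k(x)=\widetilde d(x)$. Hence
\[
\nu_x=\beta(x)\sum_{i\in I(x)}\delta_{(r_t^{(i)},s_{t+1}^{(i)})}+k(x)P_x
\]
is a measure of mass $\widetilde d(x)$ on pairs $(r,s')$. We write $\nu_x[f]$ for the integral of $f$. Define
\[
\widetilde d(t+1,s,a)=\pi_{t+1}(a|s)\sum_{x\text{ at time }t}\nu_x[\one\{s'=s\}],\qquad \widetilde v=\sum_x\nu_x[r].
\]
At the dummy cell, $\beta(x_0)=\alpha(x_0)=1/n$ and $k(x_0)=0$.

Let $\mathcal F_t$ be generated by all episodes up to and including $(s_t,a_t)$. At time $t$, the quantities $\widetilde d,N,\beta,k$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the $n$ pairs $(r_t^{(i)},s_{t+1}^{(i)})$ are independent, with laws $P_{x_t^{(i)}}$.

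\begin{lemma}\label{lem:tele}
$\displaystyle\widetilde v-v^\pi=\sum_x\beta(x)\sum_{i\in I(x)}\varepsilon_t^{(i)}$ \ and \ $\displaystyle|\vT-\widetilde v|\le B\sum_xk(x)$.
\end{lemma}
\begin{proof}
Let $q$ be any function on cells. Put $\bar q_t(s)=\sum_a\pi_t(a|s)q(t,s,a)$ and $\bar q_{H+1}=0$. By definition,
\[
\sum_{x\text{ at time }t}\nu_x[\bar q_{t+1}(s')]=\sum_{x\text{ at time }t+1}\widetilde d(x)q(x).
\]
Telescoping gives
\[
\widetilde v-q(x_0)=\sum_x\nu_x\big[r+\bar q_{t+1}(s')-q(x)\big].
\]
For $q=Q$, the integrals against $P_x$ vanish by the Bellman equation. This is the first claim. For $q=\widehat Q$, the sums over $I(x)$ vanish. Each remaining term is $k(x)$ times a difference of two numbers in $[0,B]$.
\end{proof}

\subsection{Comparison with on-policy episodes}\label{app:dom}

\begin{lemma}\label{lem:dom}
Let $f_0,\dots,f_H$ be bounded functions of $(r,s')$. Let $F=\sum_tf_t(r_t,s_{t+1})$, summed over the steps that an episode takes, and let $\widetilde F=\sum_t\sum_{x\text{ at time }t}\nu_x[f_t]$. Then
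\[
\E e^{\theta\widetilde F}\le\big(\E_\pi e^{\theta uF}\big)^{1/u}\qquad\text{for all }\theta\in\mathbb R.
\]
Consequently $\E\widetilde F=\E_\pi F$ and $\Var\widetilde F\le u\,\Var_\pi F$.
\end{lemma}
\begin{proof}
By rescaling the $f_t$, it suffices to take $\theta=1/u$. For $x$ at time $t$, let
\[
\Phi(x)=\log\E_\pi\big[e^{\sum_{j\ge t}f_j}\,\big|\,x\big],\qquad \bar\Phi_t(s)=\sum_a\pi_t(a|s)\Phi(t,s,a),\qquad h_t(r,s')=f_t(r,s')+\bar\Phi_{t+1}(s'),
\]
with $\bar\Phi_{H+1}=0$. Apply Jensen's inequality to the choice of the next action, counting stopping as an action with $\Phi=0$. This gives $P_x[e^{h_t}]\le e^{\Phi(x)}$. Two more uses of Jensen's inequality give
\begin{equation}\label{eq:jensen}
P_x[h_t]\le\Phi(x),\qquad P_x[e^{ch_t}]\le e^{c\Phi(x)}\quad\text{for }0\le c\le1.
\end{equation}
Define
\[
Z_t=\sum_{j<t}\ \sum_{x\text{ at time }j}\nu_x[f_j]+\sum_{x\text{ at time }t}\widetilde d(x)\Phi(x).
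\]
Then $Z_0=\log\E_\pi e^F$, $Z_{H+1}=\widetilde F$, and $Z_{t+1}-Z_t=\sum_{x\text{ at time }t}\nu_x[h_t-\Phi(x)]$. Since $\beta(x)/u\le1$, conditional independence and \eqref{eq:jensen} yield
\[
\E\big[e^{(Z_{t+1}-Z_t)/u}\,\big|\,\mathcal F_t\big]=\prod_{x\text{ at time }t}\Big(P_x\big[e^{\beta(x)(h_t-\Phi(x))/u}\big]\Big)^{N(x)}e^{k(x)(P_x[h_t]-\Phi(x))/u}\le1.
\]
Therefore $\E e^{\widetilde F/u}\le e^{Z_0/u}$, as claimed.

The logarithms of the two sides are smooth in $\theta$, ordered for both signs of $\theta$, and equal at $0$. So their first derivatives at $0$ agree and their second derivatives are ordered. This gives the mean and the variance.
\end{proof}

For $x=(t,s,a)$, apply the lemma to $F=\pi(x)\one\{s_t=s\}$, for which $\widetilde F=\widetilde d(x)$. Since $F\in[0,1]$, we have $2^F\le1+F$. We obtain
\begin{equation}\label{eq:dmom}
\E\widetilde d(x)=d^\pi(x),\qquad\Var\,\widetilde d(x)\le u\,\pi(x)d^\pi(x),\qquad\E\,2^{\widetilde d(x)/u}\le e^{d^\pi(x)/u}\le e^{\lambda(x)/4}.
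\end{equation}
In particular, cells outside $\cX\cup\{x_0\}$ almost surely carry no mass.

\begin{lemma}[Excess mass]\label{lem:excess}
For $x\in\cX$ we have $\P(k(x)>0)\le e^{-\lambda(x)/8}$. Moreover, $\|\vT-\widetilde v\|_2\le8.5\,BCK_n/n$.
\end{lemma}
\begin{proof}
Let $y=\widetilde d(x)/u-N(x)$, so that $k(x)=uy_+$. By Cauchy--Schwarz, \eqref{eq:dmom} and Lemma~\ref{lem:bin},
\[
\E\,2^{y/2}\le\big(e^{\lambda(x)/4}e^{-\lambda(x)/2}\big)^{1/2}=e^{-\lambda(x)/8}.
\]
Markov's inequality gives the first claim. Next, $y_+^2\le(4/(e\log2))^2\,2^{y/2}$ and $4/(e\log2)\le2.125$. Hence $\|k(x)\|_2\le2.125\,u\,e^{-\lambda(x)/16}$. Sum over $x$ and use Lemma~\ref{lem:tele}.
\end{proof}

Lemma~\ref{lem:dom} with $f_t=r$ gives $\|\widetilde v-v^\pi\|_2^2\le uB^2/4$. Together with Lemma~\ref{lem:excess}, this gives a simple bound that we use later:
\begin{equation}\label{eq:crude}
\|\vT-v^\pi\|_2\le B\sqrt{\frac Cn}+\frac{8.5\,BCK_n}{n}.
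\end{equation}

\subsection{Variance of the fictitious estimator}

\begin{lemma}\label{lem:weights}
Fix $x\in\cX$ and drop it from the notation. Put $D=\E[N(\beta-\alpha)^2]$. Then
\[
\E[N\beta^2]\le\frac{d^\pi w}{n}+D,\qquad D\le\frac{10\,w(w+C\pi)}{n^2}+6.5\,u^2e^{-\lambda/8}.
\]
\end{lemma}
\begin{proof}
Expand $N\beta^2=N\alpha^2+2\alpha N(\beta-\alpha)+N(\beta-\alpha)^2$. The first term has mean $\lambda\alpha^2=d^\pi w/n$. The second has nonpositive mean, because $\E[N\beta]\le\E\widetilde d=d^\pi=\E[N\alpha]$. This proves the first inequality.

Since $\alpha\le u$, capping at $u$ does not increase the distance to $\alpha$. So $|\beta-\alpha|\le|\widetilde d/N-\alpha|$ when $N\ge1$. On the event $N\ge\lambda/2$ it follows that $N(\beta-\alpha)^2\le(2/\lambda)(\widetilde d-\alpha N)^2$. The variables $\widetilde d$ and $\alpha N$ have the same mean, and their variances are at most $u\pi\alpha\lambda$ and $\alpha^2\lambda$. This event therefore contributes to $D$ at most
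\[
2\big(\sqrt{u\pi\alpha}+\alpha\big)^2=\frac{2w}{n^2}\big(2\sqrt{C\pi}+\sqrt w\big)^2\le\frac{10\,w(C\pi+w)}{n^2}.
\]
On the event $N<\lambda/2$, use $|\beta-\alpha|\le u$ and Lemma~\ref{lem:bin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\mathcal F_t$, the variables $\varepsilon_t^{(i)}$ are independent and centered, with variances $\sigma^2(x_t^{(i)})$. Also $\frac1n\sum_i\varphi^{(i)}=\sum_x\alpha(x)\sum_{i\in I(x)}\varepsilon^{(i)}_t$. Lemmas~\ref{lem:tele} and~\ref{lem:weights} and the orthogonality of martingale increments give
\[
\|\widetilde v-v^\pi\|_2^2\le\frac{\VCR}n+\sum_{x\in\cX}\sigma^2(x)D(x),\qquad
\Big\|\widetilde v-v^\pi-\frac1n\sum_i\varphi^{(i)}\Big\|_2^2=\sum_{x\in\cX}\sigma^2(x)D(x).
\]
Since $\sigma^2(x)\le B^2/4$ and $\sum_{x\in\cX}e^{-\lambda(x)/8}\le K_n^2$,
\[
\sum_{x\in\cX}\sigma^2(x)D(x)\le\frac{10U}{n^2}+\Big(\frac{5.1\,BCK_n}{n}\Big)^2.
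\]
Take square roots and add the bound of Lemma~\ref{lem:excess}. As $5.1+8.5\le14$, this proves \eqref{eq:main1} and \eqref{eq:main2}.

Finally, $U\le C^2B^2|\cX|/2$, $K_n\le|\cX|$ and $\|\frac1n\sum_i\varphi^{(i)}\|_2=\sqrt{\VCR/n}$. Since $\sqrt5+14\le17$, inequality \eqref{eq:main3} follows from \eqref{eq:main2} by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explored}]
For $x=(t,s,a)\in\cX$,
\[
w(x)^2\le\frac{d^\pi(x)w(x)}{\dmin},\qquad w(x)\pi(x)=\frac{d^\pi(x)\rho_t(s,a)}{d^\mu_t(s)}\le\frac{\tau_a d^\pi(x)}{d_m}.
\]
Lemma~\ref{lem:ltv} then gives $U\le\VCR/\dmin+C\tau_aB^2/(4d_m)$. The hypothesis on $n$ gives $K_n\le1/n$. Square \eqref{eq:main1} using $(y+z)^2\le(1+1/n)y^2+(1+n)z^2$:
\[
\E[(\vT-v^\pi)^2]\le\frac{\VCR}n\Big(1+\frac1n\Big)\Big(1+\frac{10}{n\dmin}\Big)+\frac{5C\tau_aB^2}{n^2d_m}+\frac{392\,B^2C^2}{n^3}.
\]
The product of the two brackets is at most $1+21/(n\dmin)$. To finish, use $C\le\tau_s\tau_a$ and $C\le\tau_a/d_m$.
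\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
By Lemmas~\ref{lem:tele} and~\ref{lem:excess} and a union bound, $\vT=\widetilde v$ with probability at least $1-\delta/2$. Lemma~\ref{lem:dom} and Hoeffding's lemma give $\E e^{\theta(\widetilde v-v^\pi)}\le e^{\theta^2uB^2/8}$. Hence $\P(|\widetilde v-v^\pi|>\epsilon)\le2e^{-2\epsilon^2/(uB^2)}$, which equals $\delta/2$ at the stated radius.
\end{proof}

\section{Proof for the Rejection-MIS estimator}\label{app:rej}

\begin{proof}[Proof of Theorem~\ref{thm:rej}]
Let $\xi_t\in\{0,1\}$ indicate acceptance. Given the past and $s_t$, the law of $(\xi_t,r_t,s_{t+1})$ depends only on $(t,s_t)$. We have $\P(\xi_t=1\mid s_t)=1/\tau_a$, and given $s_t$ and $\xi_t=1$ the action has law $\pi_t(\cdot|s_t)$.

So the sequences $(s_t,\xi_t,r_t)_t$ are independent episodes of an MDP with action set $\{0,1\}$. Its logging policy plays $1$ with probability $1/\tau_a$ and has state distributions $d^\mu_t$. The policy that always plays $1$ has state distributions $d^\pi_t$ and value $v^\pi$. TMIS for that policy is exactly $\vR$.

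In this MDP, $C\le\tau$ and $|\cX|\le HS$. Lemma~\ref{lem:ltv} gives $\VCR\le\tau B^2/4$. The first claim now follows from \eqref{eq:main3}.

Under the condition of the second claim, $K_n\le HSe^{-nd_m/(16\tau_a)}\le1$. If $n\ge\tau$, then \eqref{eq:crude} gives $\|\vR-v^\pi\|_2\le9.5B\sqrt{\tau/n}$. If $n<\tau$, the same bound holds because the error is at most $B$.
\end{proof}

\section{Proof of the minimax upper bound}\label{app:ub}

With fewer than $30$ episodes, any estimate in $[0,B]$ satisfies \eqref{eq:ub}. Otherwise each of the fifteen folds has at least two episodes and a constant fraction of the data. In this section $n\ge2$ denotes the size of one fold. By Lemma~\ref{lem:median}, it suffices to prove
\begin{equation}\label{eq:l1}
\E|\widehat v_{\mathrm H}-v_{\mathrm H}|+\E|\widehat v_{\mathrm L}-v_{\mathrm L}|\lesssim B\sqrt{\frac\tau n}+\frac{B\tau HS}{n\log S}.
\end{equation}

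\subsection{The first two folds}

The number $N_{t,s}$ of accepted transitions out of $(t,s)$ in the first fold is binomial, with mean $\lambda_{t,s}=nd^\mu_t(s)/\tau_a$. Also $d^\pi_t(s)\le\tau\lambda_{t,s}/n$. Lemma~\ref{lem:bin} and Markov's inequality give
\begin{equation}\label{eq:classify}
e^{-\lambda_{t,s}/16}\,\P(N_{t,s}\ge\ell)\le(17/16)^{-\ell}\le\frac1S,\qquad
\lambda_{t,s}\,\P(N_{t,s}<\ell)\le\lambda_{t,s}\,\E\frac{\ell}{N_{t,s}+1}\le\ell.
\end{equation}

Condition on the first fold. In the two-action MDP of Appendix~\ref{app:rej}, $v_{\mathrm H}$ is the value of the policy that stops at light pairs and otherwise plays $1$. The estimate $\widehat v_{\mathrm H}$ is TMIS for this policy. So \eqref{eq:crude} applies with $C=\tau$, and $K_n$ is a sum over pairs that are not light. By \eqref{eq:classify}, the mean of $K_n$ over the first fold is at most $H$. Therefore
\begin{equation}\label{eq:heavy}
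\E|\widehat v_{\mathrm H}-v_{\mathrm H}|\le B\sqrt{\frac\tau n}+\frac{8.5\,B\tau H}{n}.
\end{equation}
Since $G$ vanishes unless a light pair is visited, \eqref{eq:classify} also gives
\begin{equation}\label{eq:lightmass}
\E v_{\mathrm L}\le B\sum_{t,s}d^\pi_t(s)\,\P(N_{t,s}<\ell)\le\frac{B\ell\tau HS}{n}.
\end{equation}

\subsection{The third fold}

In this subsection we condition on the first fold. Thus $G$ is a fixed function of a trajectory, with values in $[0,B]$. We regard the walker's initial choice as a pick at time $0$, when all $n$ episodes share a dummy state, and we put $\rho_0=1$.

\begin{lemma}[Law of the walkers]\label{lem:walk}
\textup{(a)} The walker's path and the counts $(m_t)_t$ have the same joint law as the first episode and the counts $(m_t)_t$.

\textup{(b)} Run two walkers independently on the same data. Let $\psi\ge0$ be a function of their paths up to $z_t,z'_t$ and of $m_t$. Let $E$ be the event that they pick different episodes at all times before $t$. Then $\E[\psi\one_E]$ is at most the expectation of $\psi$ evaluated on the first two episodes and $m_t$.
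\end{lemma}
\begin{proof}
(a) Let $e_s$ be the unit vector at $s$. Whichever episode is picked at time $t$, the other $n-1$ episodes have state counts $m_t-e_{z_t}$. Given the past and the pick, all $n$ episodes make independent transitions under $\mu$. The walker copies one of them, and the others end with counts $m_{t+1}-e_{z_{t+1}}$. So the walker's path is an episode of $\mu$, and $(m_t-e_{z_t})_t$ is independent of it and evolves as the counts of $n-1$ independent episodes.

(b) Consider modified walkers that pick a uniformly random ordered pair of \emph{distinct} episodes whenever they share a state. This is always possible, since they arrive there on distinct episodes. Each such pair has probability $1/(m(m-1))$, compared with $1/m^2$ for the original walkers. Hence $\E[\psi\one_E]$ is at most the expectation of $\psi$ for the modified walkers. The argument of (a), applied to $m_t-e_{z_t}-e_{z'_t}$, shows that the modified walkers and the counts are distributed as the first two episodes and the counts.
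\end{proof}

\begin{lemma}\label{lem:light}
For every $b>0$, \ $\displaystyle\E|\widehat v_{\mathrm L}-v_{\mathrm L}|\le\frac{B\tau HS}{nb}+2\sqrt{\frac{e^bB\tau H\,v_{\mathrm L}}{n}}$.
\end{lemma}
\begin{proof}
Run two independent walkers, and mark the quantities of the second with a prime. Let $i_t,i'_t$ be their picks. Let $\cG_t$ be generated by the data up to the states at time $t$ and by the picks before $t$. Let $\cG_t^+$ include also $i_t$ and $i'_t$.

Let $\zeta$ be the first $t\in\{1,\dots,H\}$ with $\sum_{j=1}^t\tau_a/m_j(z_j)>b$, and let $\zeta=H+1$ if there is none. It is a stopping time for $(\cG_t)$. Let $g_t$ be the conditional expectation of $G$ under $\pi$ given a trajectory up to its state at time $t$, evaluated on the walker's path. Thus $g_0=v_{\mathrm L}$ and $g_{H+1}=G$. Put
\[
\Lambda_t=\prod_{j<t\wedge\zeta}\rho_j,\qquad M_t=\Lambda_t\,g_{t\wedge\zeta},\qquad\widetilde v_{\mathrm L}=\E[M_{H+1}\mid\text{data}].
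\]
Both $\Lambda$ and $M$ are martingales for either filtration, and $0\le M_t\le B\Lambda_t$. In particular $\E\widetilde v_{\mathrm L}=v_{\mathrm L}$.

\emph{Step 1: the dropped paths.} Since $\{\zeta\le H\}=\{Y>b\}$,
\[
0\le M_{H+1}-\rho_{1:H}G\one\{Y\le b\}\le B\Lambda_{H+1}\one\{\zeta\le H\}.
\]
By optional stopping, the right side has mean $B\,\E[\rho_{1:H}\one\{Y>b\}]$, which is at most $(B/b)\E[\rho_{1:H}Y]$. By Lemma~\ref{lem:walk}(a), a change of measure and Lemma~\ref{lem:bin},
\[
\E[\rho_{1:H}Y]=\sum_{t,s}d^\pi_t(s)\,\E\frac{\tau_a}{1+\mathrm{Bin}(n-1,d^\mu_t(s))}\le\frac{\tau HS}n.
\]
Hence $\E|\widetilde v_{\mathrm L}-\widehat v_{\mathrm L}|\le B\tau HS/(nb)$.

\emph{Step 2: reduction to the first meeting.} We have $\E\widetilde v_{\mathrm L}^2=\E[M_{H+1}M'_{H+1}]$. Let $T$ be the first $t\ge0$ with $t<\zeta\wedge\zeta'$ and $i_t=i'_t$, and let $T=\infty$ if there is none. Before $T$, at each step either one walker has stopped or the two copy conditionally independent transitions. So $M_{t\wedge T}M'_{t\wedge T}$ is a nonnegative martingale for $(\cG^+_t)$, and $\E[M_{H+1}M'_{H+1};T=\infty]\le v_{\mathrm L}^2$. Therefore
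\begin{equation}\label{eq:meet}
\Var\,\widetilde v_{\mathrm L}\le B\sum_{t=0}^H\E[M_{H+1}\Lambda'_{H+1};\,T=t].
\end{equation}

\emph{Step 3: after the meeting.} If one walker has stopped by time $j$, or if $i_j\ne i'_j$, then $\E[M_{j+1}\Lambda'_{j+1}\mid\cG_j^+]=M_j\Lambda'_j$. Otherwise this expectation is at most $\tau_aM_j\Lambda'_j$, because $\rho'_j\le\tau_a$. Since $\P(i_j=i'_j\mid\cG_j)\le1/m_j(z_j)$,
\[
\E[M_{j+1}\Lambda'_{j+1}\mid\cG_j]\le M_j\Lambda'_j\exp\Big(\one\{j<\zeta\}\frac{\tau_a}{m_j(z_j)}\Big).
\]
Thus $M_j\Lambda'_j\exp\big(-\sum_{t<l<j\wedge\zeta}\tau_a/m_l(z_l)\big)$ is a supermartingale for $j\ge t+1$. The sum in the exponent is at most $b$, by the definition of $\zeta$. Including the factor $\tau_a$ for step $t$ itself, we get
\[
\E[M_{H+1}\Lambda'_{H+1};\,T=t]\le e^b\tau_a\,\E[M_t\Lambda'_t;\,T=t].
\]

\emph{Step 4: the meeting.} For $t=0$, the last expectation is $v_{\mathrm L}/n$. Let $t\ge1$. On $\{T=t\}$ neither walker has stopped and all earlier picks differ. Also $\P(i_t=i'_t\mid\cG_t)=\one\{z_t=z'_t\}/m_t(z_t)$. Apply Lemma~\ref{lem:walk}(b) to
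\[
\psi=\rho_{1:t-1}\,g_t\,\rho'_{1:t-1}\,\frac{\one\{z_t=z'_t\}}{m_t(z_t)}.
\]
After a change of measure on the first two episodes, Lemma~\ref{lem:bin} gives
\[
\E[M_t\Lambda'_t;\,T=t]\le\sum_s\E_\pi[G\one\{s_t=s\}]\;d^\pi_t(s)\;\E\frac1{2+\mathrm{Bin}(n-2,d^\mu_t(s))}\le\frac{\tau_sv_{\mathrm L}}{n-1}.
\]
Substituting into \eqref{eq:meet},
\[
\Var\,\widetilde v_{\mathrm L}\le\frac{e^bB\tau(H+1)v_{\mathrm L}}{n-1}\le\frac{4e^bB\tau Hv_{\mathrm L}}{n}.
\]
Combining this with Step 1 proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ub}]
Average Lemma~\ref{lem:light} over the first fold, using Jensen's inequality and \eqref{eq:lightmass}. With $b=\frac12\log S$ and $\ell=\lceil17\log S\rceil$,
\[
\E|\widehat v_{\mathrm L}-v_{\mathrm L}|\le\frac{B\tau HS}n\Big(\frac2{\log S}+\frac{2\sqrt\ell}{S^{1/4}}\Big)\lesssim\frac{B\tau HS}{n\log S}.
\]
Together with \eqref{eq:heavy}, this is \eqref{eq:l1}.
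\end{proof}

\section{Proof of the minimax lower bound}

We use two actions, $0$ and $1$, and $\pi$ always plays $1$. Put
\[
\kappa=\frac{\tau_s}4,\quad h_0=\lceil\log_2\tau_s\rceil,\quad L=\lceil9\log(2HS)\rceil,\quad J=\Big\lfloor\frac H{4(L+2)}\Big\rfloor,\quad W=\Big\lfloor\frac{S-3}2\Big\rfloor\ge\frac S6.
\]
If $c_0$ is large enough, the hypothesis $H\ge c_0\log(S\tau_s)$ ensures that $h_0\le H/4$, that $J\ge1$, and that
\begin{equation}\label{eq:sizes}
JW\ge\frac{HS}{48(L+2)}\ge L.
\end{equation}

The states are a hub $o$, two absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and the pairs $(g,y)$ with $g\in\{1,\dots,W\}$ and $y\in\{0,1\}$. We call $g$ the \emph{lane}. The reward is $R_{\max}$ in state $\mathsf{win}$ at times $t>H/2$, and zero otherwise. Transitions not specified below leave the state unchanged. All specified transitions occur at times $t\le H/2$, so reaching $\mathsf{win}$ earns $\lceil H/2\rceil R_{\max}\ge B/2$.

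Every episode starts at $o$ with a prefix of $h_0$ steps. During the prefix, action $1$ stays at $o$ and action $0$ moves to $\mathsf{lose}$. There $\mu$ plays $1$ with probability $\kappa^{-1/h_0}\ge1/2$. After the prefix, $\mu$ plays $1$ with probability $1/\tau_a$ in every state. Thus $\rho_t\le\tau_a$ throughout. At the end of the prefix, the hub has probability $1$ under $\pi$ and $1/\kappa$ under $\mu$.

\subsection{The parametric term}

Let $\delta=\frac18\min\{1,\sqrt{\kappa\tau_a/n}\}$. In the step after the prefix, the hub moves to $\mathsf{win}$ or $\mathsf{lose}$. The probability of $\mathsf{win}$ is $1/2$ under action $0$. Under action $1$ it is $1/2+\delta$ in one instance and $1/2-\delta$ in the other. Each absorbing state then has probability at least $1/(4\kappa)$ under $\mu$, so Assumption~\ref{as:w} holds.

The two values differ by at least $\delta B$. The Kullback--Leibler divergence between the two laws of the data is at most
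\[
\frac n{\kappa\tau_a}\cdot\frac{4\delta^2}{1/4-\delta^2}\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Lemma~\ref{lem:lecam} gives
\begin{equation}\label{eq:lb1}
\mathcal R_n\gtrsim B^2\min\{1,\tau/n\}.
\end{equation}

\subsection{The rare-state term}

\noindent\textbf{The instances.} Let
\[
\gamma=\min\Big\{\frac1{2J},\ \frac{\kappa\tau_aW}{5n}\Big\}.
\]
The prefix is followed by $J$ blocks of $L+2$ steps each. An instance is given by bits $\theta_{j,g,l}$, one for each block $j$, lane $g$ and $l\in\{1,\dots,L\}$. Block $j$ runs as follows.
\begin{itemize}
\item \emph{Entry.} Under either action, the hub stays put with probability $1-\gamma$ and moves to each $(g,0)$ with probability $\gamma/W$.
\item \emph{Inner steps $l=1,\dots,L$.} Action $1$ fixes $o$ and sends $(g,y)$ to $(g,y\oplus\theta_{j,g,l})$. Action $0$, from any non-absorbing state, \emph{resets}: it moves to $o$ with probability $1-\gamma$ and to each $(g,y)$ with probability $\gamma/(2W)$.
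\item \emph{Exit.} Under either action, $(g,1)$ moves to $\mathsf{win}$ and $(g,0)$ moves to $\mathsf{lose}$.
\end{itemize}

\noindent\textbf{The state ratios.} Condition on an episode being unabsorbed at the start of a block. Under either policy, at every time between entry and exit it is at $o$ with probability $1-\gamma$ and in each lane with probability $\gamma/W$. So the probability of being unabsorbed at the start of block $j$ is $(1-\gamma)^{j-1}$ under $\pi$, and $1/\kappa$ times this under $\mu$.

It follows that the state ratio is $\kappa$ at the hub, and also at $(g,0)$ just after entry. After an inner step, $(g,y)$ has conditional probability at most $\gamma/W$ under $\pi$. Under $\mu$ it has conditional probability at least $\gamma/(4W)$, because $\mu$ resets with probability at least $1/2$. The ratio there is at most $4\kappa=\tau_s$.

Under $\pi$ the absorbing states are entered only at exit steps. These do not depend on the action, so the absorbing states inherit the bound $\tau_s$. Hence Assumption~\ref{as:w} holds for every $\theta$.

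\noindent\textbf{Two priors.} Under the prior $\Pi_c$, for $c\in\{0,1\}$, the strings $(\theta_{j,g,l})_{l\le L}$ are independent across $(j,g)$ and uniform among the strings of parity $c$. An episode of $\pi$ that enters a lane leaves it with $y=c$. So $v^\pi=0$ under $\Pi_0$. Under $\Pi_1$, since $\gamma J\le1/2$,
\begin{equation}\label{eq:gap}
v^\pi\ge\frac B2\big(1-(1-\gamma)^J\big)\ge\frac{B\gamma J}4\gtrsim B\min\Big\{1,\ \frac{\tau HS}{n\log(HS)}\Big\}.
\end{equation}
The last step uses \eqref{eq:sizes}.

Call the bit $\theta_{j,g,l}$ \emph{exposed} if some logged episode plays action $1$ in lane $g$ at inner step $l$ of block $j$. The likelihood of a data set depends on $\theta$ only through its exposed bits. Any fixed proper subset of the bits of a string is uniformly distributed under both priors. The two priors therefore give the same probability to each data set in which no string is fully exposed. It remains to show that, for every $\theta$, some string is fully exposed with probability at most $1/2$.

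\noindent\textbf{Strings are rarely fully exposed.} Fix $(j,g)$ and put $\eta=\gamma/(W\tau_a)$. Then $\eta/\kappa\le1/(5n)$, and $L\eta\le1$ by \eqref{eq:sizes}. For one logged episode, let $X_l$ indicate that it exposes $\theta_{j,g,l}$. We have $\P(X_l=1)\le\eta/\kappa$.

Condition on the history through inner step $l$, with $X_l=1$. For $X_{l+h}=1$ to occur, either the next $h$ actions all equal $1$, or the last reset before step $l+h$ lands in lane $g$ and the action at step $l+h$ equals $1$. The conditional probability of this is at most $\tau_a^{-h}+\eta$. Its sum over $1\le h\le L$ is at most $2$. Expanding the product,
\[
\E\prod_{l=1}^L\Big(1+\frac{X_l}4\Big)=1+\sum_{m\ge1}4^{-m}\sum_{l_1<\dots<l_m}\P(X_{l_1}=\dots=X_{l_m}=1)\le1+\frac{L\eta}\kappa\sum_{m\ge1}\frac{2^{m-1}}{4^m}\le1+\frac L{10n}.
\]
The string is fully exposed only if the sum of the $X_l$ over all $l$ and all $n$ episodes is at least $L$. By Markov's inequality and the independence of the episodes, this has probability at most
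\[
(4/5)^Le^{L/10}\le e^{-L/9}\le\frac1{2HS}.
\]
There are $JW\le HS$ strings, so a union bound gives the required probability $1/2$.

The two laws of the data are thus within $1/2$ in total variation. Lemma~\ref{lem:lecam} and \eqref{eq:gap} give
\[
\mathcal R_n\gtrsim B^2\min\Big\{1,\ \Big(\frac{\tau HS}{n\log(HS)}\Big)^2\Big\}.
\]
Together with \eqref{eq:lb1}, this proves \eqref{eq:lb} and completes the proof of Theorem~\ref{thm:minimax}. \qed

\end{document}
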